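# From Contraction to Universality: An Exact Threshold for Smooth Isotropic Averaging on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated averaging with state-dependent weights is known to amplify inputs for particular kernels. We show that, on suitable graphs, adaptivity alone forces this and much more. Fix any nonlinear rule that averages $n$ vectors of dimension $d\ge2$ with smooth, positive, orthogonally invariant weights. Run it at every node of a directed graph, with weight $\alpha$ on the average and $1-\alpha$ on a fixed anchor. The rule's maximum-row Lipschitz constant $\Lambda$ always exceeds one, and $\alpha=1/\Lambda$ is an exact threshold. Below it, every graph contracts, and the optimal response bound is $(1-\alpha)/(1-\alpha\Lambda)$. Above it, the rule is a universal approximator. By choosing only an acyclic graph and bounded anchors, we approximate any $C^1$ map with values in a fixed ball, together with its derivative, on any compact set. Suitable graphs then have many attracting equilibria, attracting cycles, or prescribed outputs over a window of iteration budgets. For translation-invariant weights, we also bound how adaptive a stable rule can be, and we find the threshold for a local form of universality when each node is its own query and $n\ge3$.

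## 1 Introduction

An adaptive average looks like a weak operation. It has no negative coefficients and no value matrix, and its output stays in the convex hull of its arguments. Non-local filters, graph diffusions and attention layers repeat this operation while reinjecting an input.

Anonymous (2026), our starting point, shows that such iterations can be multistable, can amplify and reverse input changes, and can be more sensitive at intermediate budgets than at equilibrium. The evidence consists of designed mixers and selected softmax examples. That paper's convergence certificate is sharp over a class of mixers, and it leaves the threshold of an individual kernel open. A designer might therefore hope that a better kernel would adapt to its data and retain the guarantees of fixed weights.

Our central result is that no smooth isotropic rule does so on all directed graphs, once features have two or more channels. Each nonlinear rule has a critical mixing strength strictly below one. Under that strength, all graphs contract. Immediately over it, equilibria approximate arbitrary maps into a fixed ball, derivatives included (Theorem 2). The rule and the mixing strength stay fixed, and only the wiring and the anchors depend on the target. This determines the threshold of every such kernel, in the worst case over directed graphs and anchors.

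The result has two ingredients. The first is a rigidity theorem: a vector average that never amplifies has fixed weights (Theorem 1). The second converts any net gain above one, however small, into universality. Unbounded response, multistability and arbitrary dependence on the budget follow as special cases. Section 5 gives a local version for translation-invariant self-attention, where the query must be the node's own state.

**Relation to prior work.** Lipschitz estimates for specific attention kernels appear in Kim et al. (2021), Vuckovic et al. (2021) and Castin et al. (2024). The sufficient contraction condition below is Banach's. Our contribution is its converse and the description of what lies beyond it. Mireles James (2026) studies chaos in self-attention with unrestricted attention matrices. Scieur et al. (2022) and Mehmood et al. (2026) study transient growth of unrolled derivatives.

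For scalars, every monotone translation-equivariant average is nonexpansive (Crandall & Tartar, 1980), so rigidity is a vector phenomenon. It resembles the restriction of the maximum modulus principle to essentially scalar elliptic systems (Kresin & Maz'ya, 2012). Bereg et al. (2006) study the same Lipschitz constant for mobile facility location. Jia (2026) derives rigidity of aggregation from a different hypothesis, strategyproofness.

Classical universality theorems allow arbitrary affine layers (Leshno et al., 1993; Kidger & Lyons, 2020). Closer results use a designed finite vocabulary of maps (Cai, 2024), random weights with learned biases (Williams et al., 2025), or generic families of equivariant layers, for interpolation (Agrachev & Letrouit, 2024). Here a single averaging rule is given in advance, and the criterion is necessary and sufficient. Our proof borrows the rescaling of Koenigs (1884) and the mollification and difference quotients of Leshno et al. (1993).

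## 2 Only fixed weights avoid amplification

Write $|\cdot|$ for the Euclidean norm and $B_r$ for the open ball of radius $r$ about zero in $\mathbb R^d$. Lists of vectors carry the maximum-row norm $\|Y\|=\max_j|y_j|$, and operator norms are induced by it. The list $Y+z$ has rows $y_j+z$.

A *rule* with $n\ge2$ arguments is a map

$$T(Y)=\sum_{j=1}^n p_j(Y)\,y_j,\qquad Y\in(\mathbb R^d)^n,$$

whose weights are $C^\infty$, strictly positive, sum to one, and are *isotropic*: they do not change when one orthogonal matrix is applied to all rows. The rule is *adaptive* if $T$ is not linear. Examples are dot-product weights $p_j\propto e^{s\langle y_1,y_j\rangle}$ and Gaussian weights $p_j\propto e^{-s|y_1-y_j|^2/2}$, with $s>0$.

Let $M_j(Y)=\partial T/\partial y_j$ denote the Jacobian *blocks*. The Lipschitz constant of $T$ is

$$\Lambda=\sup_Y\|DT(Y)\|=\sup_Y\max_{|u|=1}\sum_j|M_j(Y)^\top u|\in[1,\infty].\tag{1}$$

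**Theorem 1 (Rigidity).** *Let $d\ge2$. Suppose that a map $T:(\mathbb R^d)^n\to\mathbb R^d$ satisfies $T(y,\dots,y)=y$ and $|T(Y)-T(Y')|\le\|Y-Y'\|$ everywhere. Then $T(Y)=\sum_j\pi_jy_j$ for a fixed probability vector $\pi$. In particular, every adaptive rule has $\Lambda>1$.*

This theorem needs neither smoothness nor symmetry. All proofs are in Appendix A.

**Why a second channel matters.** If $T$ commutes with translations, the vectors $M_j^\top u$ sum to $u$. Their lengths sum to $|u|$ only if they all point along $u$. Every block is then scalar, and mixed partial derivatives across two channels force these scalars to be constant.

For example, take $n=2$ and $p_2=\frac12(1+|y_2-y_1|^2)^{-1/2}$. When $d=1$, both partial derivatives are positive and $\Lambda=1$. When $d\ge2$ and $|y_2-y_1|=\sqrt3$, the block $M_2=I-M_1$ has eigenvalue $1/16$ along $y_2-y_1$ and $1/4$ across it. A direction $u$ at $45^\circ$ gives

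$$\Lambda\ge\frac{\sqrt{17}+\sqrt{369}}{\sqrt{512}}>1.031.\tag{2}$$

Rigidity has a quantitative form that does not deteriorate with the number of arguments.

**Proposition 1 (Small gain limits adaptivity).** *There is an absolute constant $C$ with the following property. For every rule with translation-invariant weights and $d\ge2$, and every $R>0$, some probability vector $\pi$ satisfies*

$$\sup_{\|Y\|\le R}\Big|T(Y)-\sum_j\pi_jy_j\Big|\le CR\sqrt{\Lambda^2-1}.$$

*The square-root order is optimal as $\Lambda\downarrow1$.*

## 3 One threshold separates contraction from universality

A *graph* has finitely many nodes. Node $i$ reads an ordered list $\nu(i)$ of $n$ nodes, with repeats allowed, and has an anchor $a_i\in\mathbb R^d$. The update $X_{t+1}=F_A(X_t)$ is

$$x_{i,t+1}=\alpha\,T\big(x_{\nu_1(i),t},\dots,x_{\nu_n(i),t}\big)+\beta a_i,\qquad \beta=1-\alpha,\quad 0<\alpha<1.\tag{3}$$

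This is the iteration $X\mapsto\alpha\mathcal P(X)X+\beta A$ of Anonymous (2026), with a sparse row-stochastic builder $\mathcal P$.

A *source* reads only itself, so its equilibrium is its anchor. A graph is *acyclic* if its only cycles are the loops at sources. On an acyclic graph, every trajectory converges to the unique equilibrium, and the trajectory from $X_0=A$ reaches it in finitely many steps. The *response* is the Lipschitz constant of the equilibrium as a function of $A$. For compact $K$, the $C^1(K)$ distance is the largest difference of values and first derivatives on $K$.

**Theorem 2 (Exact threshold).** *Let $T$ be an adaptive rule with $d\ge2$, so that $1/\Lambda<1$.*

*(a) If $\alpha\Lambda<1$, then (3) is a contraction on every graph. The supremum of the response over all graphs is exactly $\beta/(1-\alpha\Lambda)$.*

*(b) If $\alpha\Lambda\ge1$, the response is unbounded over acyclic graphs. If $\alpha\Lambda\le1$, the equilibrium of an acyclic graph is a nonexpansive function of its source anchors.*

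*(c) If $\alpha\Lambda>1$, there are $r,R>0$, depending only on $T$ and $\alpha$, with the following property. Let $k,k'\ge1$, let $f:(\mathbb R^d)^k\to(\mathbb R^d)^{k'}$ be $C^1$, let $K$ be compact with $f(K)\subset B_r^{k'}$, and let $\varepsilon>0$. There is an acyclic graph with $k$ input sources, $k'$ output nodes, and all non-input anchors fixed in $B_R$, whose equilibrium map $\tilde f$ from input anchors to output states satisfies*

$$\|\tilde f-f\|_{C^1(K)}<\varepsilon.$$

Nonexpansive maps cannot approximate a target with derivative $2I$. The universality in (c) therefore holds *if and only if* $\alpha\Lambda>1$. The graphs in (c) all converge globally, so convergence by itself places no restriction on the size or sign of an input response.

**How an average becomes a universal approximator.** Anchors let us hold a node at any configuration $Y$ and send small signals through it. These signals are multiplied by the blocks $\alpha M_j(Y)$. Positive combinations of products of blocks turn out to include every matrix, even $-I$. Averaging can therefore approximate any linear map, at the price of heavy attenuation.

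A configuration with gain above one recovers the loss. It multiplies a suitably aligned rank-one signal by its full operator norm, so the relative error cannot grow. We then shrink a finite signal, process it almost linearly, and expand it again. The distortions from shrinking and expanding are summable over scales and converge to fixed changes of coordinates. The remaining nonlinearity supplies products, and hence polynomials.

**Ordinary kernels.** The rule in (2) contracts on every graph for every $\alpha<1$ when features are scalar. With two channels it is universal for every $\alpha\ge0.97$.

Dot-product weights have $\Lambda=\infty$. Indeed, at $y_1=te_1$ and $y_2=\dots=y_n=te_1+e_2$ we have $M_2=I/n+(st/n^2)e_2e_1^\top$. These weights are thus universal at every $\alpha>0$, with an anchor radius that depends on $\alpha$.

Some restriction on the output radius is necessary. Gaussian weights satisfy $|T(Y)-y_1|\le c$ for a constant $c$. Induction along an acyclic graph then bounds the variation of any output over $K$ by $\max\{\operatorname{diam}K,\,2\alpha c/\beta\}$.

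**How much adaptivity is safe.** Bounded response on all graphs requires $\Lambda<1/\alpha$. By Proposition 1, a rule with translation-invariant weights must then lie within $O(R\sqrt\beta)$ of a fixed average on the ball of radius $R$, as $\alpha\uparrow1$. The family in Appendix A.2 attains this order while contracting on every graph. The certificate of Anonymous (2026) permits weight variation only of order $\beta$.

## 4 Cycles and finite budgets can be prescribed

In our construction, all paths from inputs to outputs have the same length. Closing the loop therefore iterates the approximating map.

**Corollary 1 (Prescribed dynamics).** *In Theorem 2(c), let $k'=k$. There are a graph, an integer $\ell$, and $k$ nodes whose joint state obeys $Z_{t+\ell}=\tilde f(Z_t)$ whenever the sources start at their anchors. In particular, some graphs have arbitrarily many attracting equilibria, and some have an attracting nonconstant periodic orbit.*

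Thus $1/\Lambda$ is also the threshold for uniqueness and for convergence on all graphs. Even on acyclic graphs, consecutive budgets can compute unrelated functions.

**Corollary 2 (Prescribed budgets).** *In Theorem 2(c), let $f_0,\dots,f_m$ be targets satisfying its hypotheses on the same set $K$. There are an acyclic graph and an integer $\ell$ such that, from $X_0=A$ and for every $t\ge0$, the output after $\ell+t$ updates is within $\varepsilon$ of $f_{\min(t,m)}$ in $C^1(K)$.*

Consider the outer loop of Anonymous (2026), applied from one output node to one input node. With damping $0<\zeta\le1$ and feedback strength $\gamma>0$, its derivative is $(1-\zeta)I+\zeta\gamma H$, where $H$ is the finite-budget derivative. Choose each $f_t(x)$ to be $0$ or $2x/\gamma$, with $K=\{0\}$. This realizes any finite pattern of stable and unstable consecutive budgets, however weak the feedback.

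## 5 Self-attention has its own exact threshold

So far, a node may take its query $y_1$ from another node. Call a graph *self-wired* if $\nu_1(i)=i$ for every $i$, as in masked self-attention. Each node then contains a feedback loop, which changes its gain.

For translation-invariant weights and a unit vector $u$, put

$$\mu=\langle u,M_1u\rangle,\qquad \tau=|M_1^\top u-\mu u|,\qquad S=\sum_{j\ge2}|M_j^\top u|.$$

Since $\sum_jM_j=I$, we have $S^2\ge(1-\mu)^2+\tau^2$. Define

$$\lambda(Y,u)=\mu+\sqrt{S^2-\tau^2}\ \ge\ \mu+|1-\mu|,\qquad \Lambda_{\rm self}=\sup_{Y,u}\lambda(Y,u).\tag{4}$$

**Theorem 3 (Self-wired threshold).** *Let $T$ be a rule with translation-invariant weights, $d\ge2$ and $n\ge3$.*

*(a) If $\alpha\Lambda_{\rm self}<1$, every self-wired graph has a unique equilibrium, and it is a nonexpansive function of the source anchors.*

*(b) If $\alpha\Lambda_{\rm self}>1$, there is $r>0$ with the following property. For compact $K\subset B_r^k$, every $C^1$ map $f$ with $f(K)\subset B_r^{k'}$ is a $C^1(K)$ limit of outputs along equilibrium branches of self-wired graphs. Each anchor is a constant, or a constant plus one input vector. The equilibria are linearly stable for $\dot X=F_A(X)-X$. For Gaussian weights they are also locally attracting for (3).*

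*(c) If $p_j\propto\kappa(|y_1-y_j|^2)$, with $\kappa$ smooth, positive and nonconstant on $[0,\infty)$, then $\Lambda_{\rm self}>1$.*

Part (b) is weaker than Theorem 2(c). Its inputs are small and are copied to several anchors, the anchors have no uniform bound, and stability is local.

## 6 What adaptivity alone implies

Table 1 collects the two regimes.

**Table 1: One number decides four questions.** The rule is adaptive, $d\ge2$, and the graph and anchors range freely.

| Question | $\alpha\Lambda<1$ | $\alpha\Lambda>1$ |
|---|---|---|
| Long-run behavior | One global attractor | Many attractors or cycles can occur |
| Worst response | Exactly $\beta/(1-\alpha\Lambda)$ | Unbounded |
| Acyclic input–output maps | Nonexpansive | $C^1$-dense among maps into a fixed ball |
| Finite-budget derivatives | At most $\beta/(1-\alpha\Lambda)$ | Approximately prescribable on a window |

**Scope.** The universality results choose the graph and give no efficient bound on its size. They do not describe typical data or trained networks. They do not determine thresholds on complete graphs, on undirected graphs, or under a prescribed anchor radius. We do not settle convergence on cyclic graphs at $\alpha\Lambda=1$. Theorem 3(a) concerns equilibria and makes no convergence claim. Dot-product weights are covered by Theorem 2 but not by Theorem 3.

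## A Proofs

### A.1 Rigidity

**Lemma 1.** *Let $d\ge2$.*

*(i) A smooth map $g$ from a convex open subset of $(\mathbb R^d)^q$ to $\mathbb R^d$ whose blocks are everywhere scalar is affine.*

*(ii) A proper subalgebra of $\mathbb R^{d\times d}$ that contains $I$ and is invariant under orthogonal conjugation is either $\mathbb RI$ or, when $d=2$, the algebra of complex scalars.*

*(iii) A smooth $O(d)$-equivariant map $g:B_\rho^q\to\mathbb R^d$, $\rho\le\infty$, with all its blocks in such an algebra is linear.*

*Proof.* (i) Write the blocks as $c_jI$. Let $\partial_{j,a}$ differentiate in coordinate $a$ of argument $j$. For $a\ne b$,

$$\partial_{i,b}c_j=\partial_{i,b}\partial_{j,a}g_a=\partial_{j,a}\partial_{i,b}g_a=0.$$

Every $b$ admits such an $a$, so each $c_j$ is constant.

(ii) The scalar, traceless symmetric and skew matrices are irreducible, pairwise inequivalent representations of $O(d)$. An invariant subspace is therefore a sum of some of them. Commutators of symmetric matrices span the skew matrices. For $d\ge3$, the square of $e_1e_2^\top-e_2e_1^\top$ is symmetric and nonscalar. Only the stated cases remain.

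(iii) Equivariance gives $g(0)=0$, so the scalar case follows from (i). In the complex case, $g$ is holomorphic and $g(e^{it}U)=e^{it}g(U)$. Its Taylor series thus has only terms of degree one. ∎

**Proof of Theorem 1.** First suppose that $T(Y+z)=T(Y)+z$. Mollification preserves this identity and the Lipschitz bound. The blocks of a mollification satisfy $\sum_jM_j^\top u=u$ and $\sum_j|M_j^\top u|\le|u|$. Equality in the triangle inequality makes each $M_j^\top u$ a nonnegative multiple of $u$, for every $u$. The blocks are therefore nonnegative scalars summing to one, and Lemma 1(i) makes them constant. Passing to the limit and using $T(0)=0$ shows that $T$ is a fixed average.

In general, put $e_Y(z)=T(Y+z)-z$. Comparison with $T(z,\dots,z)=z$ gives $|e_Y(z)|\le\|Y\|$. Nonexpansiveness of $z\mapsto z+e_Y(z)$ gives

$$\langle e_Y(z')-e_Y(z),\,z'-z\rangle\le0.$$

Set $z'=z_0+tw$, divide by $t$, and let $t\to\infty$. Every limit point of $e_Y(z_0+tw)$ minimizes $\langle w,\cdot\rangle$ on the compact closure of the range of $e_Y$.

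The minimum value is concave in $w$, and the minimizer is unique wherever this function is differentiable. Hence there is a full-measure set $W$ of nonzero vectors $w$ for which the minimizer is unique for all rational $Y$.

Fix $w\in W$. The nonexpansive maps $Y\mapsto e_Y(tw)$ converge at rational $Y$, and hence everywhere, to a nonexpansive map $T_w$ with $T_w(y,\dots,y)=y$. For rational $Y$, the limit of $e_Y(z_0+tw)$ does not depend on $z_0$. Since $e_{Y+z_0}(tw)=e_Y(z_0+tw)+z_0$, continuity shows that $T_w$ commutes with translations. It is thus a fixed average, and

$$\langle w,T_w(Y)\rangle\le\langle w,e_Y(z)\rangle\quad\text{for all }Y,z.\tag{5}$$

Taking $z=tw'$ with $w'\in W$ and $t\to\infty$ gives $\langle w,T_w(Y)\rangle\le\langle w,T_{w'}(Y)\rangle$. Both sides are linear in $Y$, so they are equal. All the $T_w$ therefore equal one fixed average $\bar T$. Finally, (5) with $z=0$ gives $\langle w,T(Y)-\bar T(Y)\rangle\ge0$ for almost every $w$. Hence $T=\bar T$. ∎

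### A.2 Proof of Proposition 1

We use the following result of Brudnyi & Kalton (2000, Theorem 3.9). There is an absolute constant $C_0$ such that, in every dimension, a continuous function $f$ on a cube with $|f(a)+f(b)-2f(\frac{a+b}2)|\le\omega$ for all $a,b$ is uniformly within $C_0\omega$ of an affine function.

Assume $\Lambda<\infty$ and put $\delta=\sqrt{\Lambda^2-1}$. For a unit vector $u$, write $M_j^\top u=c_ju+w_j$ with $w_j\perp u$. Then $\sum_jc_j=1$, and

$$\Lambda\ge\sum_j\sqrt{c_j^2+|w_j|^2}\ge\Big(1+\big(\textstyle\sum_j|w_j|\big)^2\Big)^{1/2}.$$

Thus $\sum_j|w_j|\le\delta$.

Define $f:\mathbb R^n\to\mathbb R$ by $T(a_1u,\dots,a_nu)=f(a)u$. By isotropy, $f$ is odd and independent of $u$. Integrating along the segment from $Y$ to its rowwise projection on $\mathbb Ru$ gives

$$\big|\langle u,T(Y)\rangle-f(\langle y_1,u\rangle,\dots,\langle y_n,u\rangle)\big|\le\delta\|Y\|.\tag{6}$$

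For $a,b\in[-R,R]^n$, apply (6) to $y_j=a_je_1+b_je_2$ with $u=e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$. This yields

$$\Big|f\Big(\frac{a+b}{\sqrt2}\Big)-\frac{f(a)+f(b)}{\sqrt2}\Big|\le(2+\sqrt2)\delta R.$$

Apply the same bound with both $a$ and $b$ replaced by their midpoint, and subtract. We obtain $|f(a)+f(b)-2f(\frac{a+b}2)|\le10\delta R$.

Hence $f$ is within $\eta R$ of an affine function on the cube, where $\eta=10C_0\delta$. Taking odd parts, we may assume that this function is linear, say $\sum_jv_ja_j$. Since $|f|\le R$ on the cube and $f(R,\dots,R)=R$, we have $\sum_j|v_j|\le1+\eta$ and $\sum_jv_j\ge1-\eta$. The negative part of $v$ has mass at most $\eta$, and the positive part has mass within $\eta$ of one. Some probability vector $\pi$ therefore satisfies $\|v-\pi\|_1\le2\eta$. Now (6) gives the claim with $C=1+30C_0$.

For optimality, fix an adaptive rule with translation-invariant weights and finite $\Lambda$, such as the rule in (2). Put $T_t=(1-t)\frac1n\sum_jy_j+tT$. For small $t>0$, its parallel coefficients $c_j'=(1-t)/n+tc_j$ are at least $1/(2n)$ and sum to one. Thus

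$$\sum_j\sqrt{c_j'^2+t^2|w_j|^2}\le1+n\delta^2t^2,$$

so $\Lambda(T_t)\le1+n\delta^2t^2$. On a ball where $T$ is nonlinear, the distance from $T_t$ to the linear maps is a positive constant times $t$. ∎

### A.3 A criterion for universality

Fix $q\ge2$. A *gate* is a smooth map $g$ from a neighborhood of zero in $(\mathbb R^d)^q$ to $\mathbb R^d$, with $g(0)=0$. Its blocks $G_1,\dots,G_q$ are those of $Dg(0)$, and its *gain* is $\|Dg(0)\|$.

A *layer* maps a finite list of signals to a new list. Each new signal is a gate applied to old signals or to constants in $B_1$. A *circuit* of depth $\ell$ is a composition of $\ell$ layers, defined wherever all its gates are defined. Circuits of equal depth can run in parallel.

**Proposition 2.** *Let $d\ge2$, and suppose that a family of gates satisfies the following conditions.*

- *(G1) For each gate and each $Q\in O(d)$, some gate has blocks $QG_jQ^\top$.*
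- *(G2) Some odd gate $g_0$ has blocks $\theta_jI$, where $\theta_j>0$ and $\theta=\sum_j\theta_j<1$.*
- *(G3) Some gate has gain $\Gamma>1$.*
- *(G4) The blocks generate $\mathbb R^{d\times d}$ as an algebra.*
- *(G5) Some gate has $D^2g(0)\ne0$.*

*Then there is $r>0$ such that, for all $k,k'$ and all compact $K\subset B_r^k$, every $C^1$ map $f$ with $f(K)\subset B_r^{k'}$ is a $C^1(K)$ limit of circuits.*

*Proof.*

**Step 1: positive combinations give every matrix.** Let $\mathcal S$ consist of the nonnegative combinations of products of blocks, including $I$. It is closed under products and orthogonal conjugation. By (G4), $\mathcal S-\mathcal S=\mathbb R^{d\times d}$.

The conjugates of $S\in\mathcal S$ by all signed permutation matrices sum to a scalar matrix. One summand is $S$, so $cI-S\in\mathcal S$ for all large $c$. It follows that, for every matrix $B$, we have $I+\epsilon B\in\mathcal S$ for small $\epsilon>0$. By convexity, $\mathcal S$ contains a neighborhood of $I$. Being closed under products, it contains the connected group of matrices with positive determinant.

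For $d\ge2$, the diagonal sign matrices $Q$ of determinant one sum to zero. Any $B$ is the average of the matrices $B+tQ$, and these have positive determinant for large $t$. Hence $\mathcal S=\mathbb R^{d\times d}$.

**Step 2: attenuated linear maps.** Fix the number $k$ of inputs. Let $\mathcal L_0$ consist of zero and the $k$ projections $(\mathbb R^d)^k\to\mathbb R^d$. Let $\mathcal L_{\ell+1}$ consist of all $\sum_jG_jL_j$, where the $G_j$ are the blocks of one gate and $L_j\in\mathcal L_\ell$. For $\ell\ge1$, every element of $\mathcal L_\ell$ is the derivative at zero of a depth-$\ell$ circuit that fixes zero.

The sets $\theta^{-\ell}\mathcal L_\ell$ increase with $\ell$, as we see by applying $g_0$ to equal arguments. Their union is closed under

$$(L,L')\mapsto\frac{\theta_1}\theta L+\Big(1-\frac{\theta_1}\theta\Big)L'\qquad\text{and}\qquad L\mapsto\frac{GL}\theta$$

for every block $G$. Its closure $\mathcal C$ is therefore convex and contains zero. The cone generated by $\mathcal C$ contains the projections and is stable under left multiplication by $\mathcal S$. By Step 1, this cone contains all linear maps. Thus $\mathcal C$ contains a closed ball of some radius $c\in(0,1]$ about zero.

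Given $\delta>0$, compactness now gives a depth $\ell_0$ such that every linear map of norm at most $s_0=c\theta^{\ell_0}$ lies within $\delta s_0$ of $\mathcal L_{\ell_0}$.

**Step 3: amplification at constant relative error.** By (G1) and (G3), for each unit vector $e$ there are a gate of gain $\Gamma$ and vectors $u_j$ with $|u_j|\le1$ and $\sum_jG_ju_j=\Gamma e$. For a linear functional $w$ and linear maps $E_j$,

$$\Gamma\,e\otimes w=\sum_jG_j(u_j\otimes w),\qquad\Big\|\sum_jG_jE_j\Big\|\le\Gamma\max_j\|E_j\|.$$

By induction, every map of rank at most one and norm at most $s_m=\Gamma^ms_0$ lies within $\delta s_m$ of $\mathcal L_{\ell_0+m}$.

A depth-$d$ tree of gates $g_0$, with unused leaves set to zero, forms a combination $\sum_{i=1}^dc_iL_i$ with fixed $c_i>0$ and $\sum_ic_i<1$. Put $c_*=\min_ic_i$. Writing $L=\sum_ic_i(e_ie_i^\top L/c_i)$ shows that every $L$ of norm at most $c_*s_m$ lies within $\delta s_m$ of $\mathcal L_{\ell_0+m+d}$.

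Given $H\ge1$, choose $m$ with $H\le c_*s_m<\Gamma H$. The error is at most $\delta\Gamma H/c_*$, and $\delta$ was arbitrary. We have proved:

$(*)$ *For all $H,\eta>0$, there is one depth $\ell$ such that $\mathcal L_\ell$ comes within $\eta$ of every linear map of norm at most $H$.*

Because the depth is common, linear maps with several outputs are also limits of derivatives of circuits that fix zero.

**Step 4: an encoder and a decoder.** We need a distortion bound. Suppose that smooth maps $V_0,\dots,V_{m-1}$ on $B_{\rho_0}$ satisfy $V_i(0)=0$, $DV_i(0)=I$ and $\|D^2V_i\|\le b_i$, with $\sum_ib_i\le b$. If $2\rho\le\rho_0$ and $e^{2\rho b}\le2$, their composition $W$ is defined on $B_\rho$, and there

$$\|DW\|\le2,\qquad\|D^2W\|\le8b.\tag{7}$$

Indeed, by induction the partial compositions $W_i$ map $B_\rho$ into $B_{2\rho}$, where $\|DV_i\|\le1+2\rho b_i$. This gives the first bound. The second follows from $\|D^2W_{i+1}\|\le(1+2\rho b_i)\|D^2W_i\|+4b_i$.

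Put $h(x)=g_0(x,\dots,x)$ and $\phi_m=\theta^{-m}h^{\circ m}$. The map $\phi_m$ is the composition of the maps $y\mapsto\theta^{-i-1}h(\theta^iy)$, $0\le i<m$, whose second derivatives are $O(\theta^i)$. Thus (7) applies uniformly in $m$.

By $(*)$ and compactness, choose finitely many one-input, one-output circuits fixing zero whose derivatives come within $1/5$ of every matrix of norm at most $2/\theta$. We select $\Phi_1,\Phi_2,\dots$ from this finite set so that

$$P_i=\theta^iD\Phi_i(0)\cdots D\Phi_1(0)\quad\text{satisfies}\quad\|P_i-I\|\le\tfrac14.$$

To do so, start with $P_0=I$ and take $D\Phi_{i+1}(0)$ within $1/5$ of $\theta^{-1}P_i^{-1}$. Then $\|P_{i+1}-I\|\le\frac15\cdot\frac54$.

Put $\Psi_m(z)=\Phi_m\circ\dots\circ\Phi_1(\theta^mz)$. The map $P_m^{-1}\Psi_m$ is the composition of

$$y\mapsto\theta^{i+1-m}P_{i+1}^{-1}\Phi_{i+1}(\theta^{m-i}P_iy),\qquad0\le i<m.$$

These maps have derivative $I$ at zero. Since the $\Phi_i$ come from a finite set, their second derivatives are $O(\theta^{m-i})$ on a common ball. Again (7) applies uniformly in $m$.

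By Arzelà–Ascoli, along a common subsequence, $\phi_m\to\phi$ and $\Psi_m\to\Psi$ in $C^1$ on a ball $B_\rho$. Both limits fix zero and have invertible derivatives there. Decrease $\rho$ so that $\rho<1$ and both limits are $C^1$ diffeomorphisms onto their images. The map $\phi$ is odd. Choose $r\le\rho$ with $B_r\subset\Psi(B_\rho)$. None of these choices depends on the target.

**Step 5: affine operations at finite scale.** Fix $K\subset B_r^k$. All functions below are $C^1$ near $K$, and limits are taken in $C^1(K)$. Composition with $C^1$ maps is continuous for these limits.

Call a family of $\mathbb R^d$-valued functions *computable* if each finite subfamily, viewed as one map, is a limit of circuits. Call a linear space $\mathcal V$ of scalar functions *available* if it contains the constants and the family

$$\{\Psi\circ v:\ v\in\mathcal V^d,\ v(K)\subset B_\rho\}$$

is computable. The closure of an available space is available.

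*Claim. If $\{f_i\}$ is computable and each $f_i(K)\subset B_\rho$, then the span of $1$ and the coordinates of the $\phi\circ f_i$ is available.*

Fix a nonzero $z_0\in B_\rho$. Any finite list of the relevant functions $v$ has the form $L(\phi\circ f_1,\dots,\phi\circ f_s,\phi(z_0))$ with $L$ linear. By $(*)$, it suffices to treat $L=DN(0)$ for a circuit $N$ fixing zero.

Apply $h^{\circ m}$ to each of the signals $f_1,\dots,f_s,z_0$, then apply $N$, then apply $\Phi_m\circ\dots\circ\Phi_1$ to each output. With $\phi_m$ and $\Psi_m$ acting rowwise, this circuit is

$$U\mapsto\Psi_m\big(\theta^{-m}N(\theta^m\phi_m(U))\big).$$

The maps $\theta^{-m}N(\theta^m\cdot)$ converge to $L$ in $C^1$ on compact sets. Along our subsequence, the circuit is eventually defined near the relevant compact set and converges there in $C^1$ to $\Psi\circ L\circ\phi$. This proves the claim.

**Step 6: products.** For a gate $g$, put $\sigma_g=\phi\circ g\circ(\Psi,\dots,\Psi)$. Suppose that every $\sigma_g$ were linear near zero. Then $\phi\circ h\circ\Psi$ would be linear there. Since $\phi$ and $h$ are odd and locally invertible, $\Psi$ would be odd near zero. Every gate would then be odd near zero, contradicting (G5).

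Choose a gate $g$, a small convex neighborhood $\mathcal U$ of zero on which $\sigma_g$ is defined, and a coordinate $\sigma$ of $\sigma_g$ that is not affine on $\mathcal U$. A sufficiently narrow mollification $\bar\sigma$ satisfies $\partial_e^2\bar\sigma(b)\ne0$ for some interior point $b$ and direction $e$. Moving $b$ slightly along $e$, we also arrange $\partial_e\bar\sigma(b)\ne0$.

Let $\mathcal V$ be available. Adding one layer shows that the functions $g(\Psi\circ v_1,\dots,\Psi\circ v_q)$, with $v\in\mathcal V^{dq}$ and $v(K)\subset\mathcal U$, form a computable family. By the claim, the closed span $\mathcal V'$ of $1$ and the functions $\sigma\circ v$ is available.

For $w\in\mathcal V$ and small $t$, the function $\bar\sigma(b+twe)$ lies in $\mathcal V'$, because the Riemann sums of the convolution converge in $C^1(K)$. Its first and second difference quotients at $t=0$ converge to nonzero multiples of $w$ and $w^2$. By polarization, $\mathcal V'$ contains $\mathcal V$ and all products of two elements of $\mathcal V$.

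The inputs $x_1,\dots,x_k$ are computed by the empty circuit. Apply the claim to them and then iterate the last construction. Every finite set of polynomials in the coordinates of $\phi(x_1),\dots,\phi(x_k)$ lies in an available space. Since $\phi$ is a diffeomorphism, the $C^1$ Weierstrass theorem makes these polynomials dense. Approximating the coordinates of the rowwise composition $\Psi^{-1}\circ f$ completes the proof. ∎

### A.4 Proof of Theorem 2

**Parts (a) and (b).** On every graph,

$$\|F_A(X)-F_{A'}(X')\|\le\alpha\Lambda\|X-X'\|+\beta\|A-A'\|.$$

For $\alpha\Lambda<1$, this gives contraction and the response bound $\beta/(1-\alpha\Lambda)$. The bound is at least one, so by induction it also holds at every finite budget from $X_0=A$. For $\alpha\Lambda\le1$, induction along an acyclic graph gives nonexpansiveness in the source anchors.

For the lower bound, fix $Y$ and put $J=\|DT(Y)\|$. Define $\gamma_0=1$ and $\gamma_{m+1}=\alpha J\gamma_m+\beta$. We claim that, for every point $b$ and unit vector $e$, some tree has root equilibrium $b$ and an anchor perturbation of norm at most one whose first-order effect at the root is $\gamma_me$.

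A source does this for $m=0$. For the inductive step, rotate $Y$ so that $\sum_jM_ju_j=Je$ with $|u_j|\le1$. Attach disjoint trees with root states $y_j$ and first-order effects $\gamma_mu_j$. Give the new root the anchor $(b-\alpha T(Y))/\beta$, and perturb this anchor by $e$. The effect is $\gamma_{m+1}e$.

The sequence $\gamma_m$ tends to $\beta/(1-\alpha J)$ if $\alpha J<1$, and to infinity otherwise. Letting $J\to\Lambda$ proves both lower bounds.

**Part (c).** Use the gates

$$g_Y(U)=\alpha\,[T(Y+U)-T(Y)].$$

Isotropy gives (G1). The gate $g_0=\alpha T$ is odd and has blocks $\alpha p_j(0)I$, which gives (G2) with $h(x)=\alpha x$. The assumption $\alpha\Lambda>1$ gives (G3). Nonlinearity of $T$ gives (G5), and also (G4) by Lemma 1(iii). Finitely many $O(d)$-orbits of configurations witness all five conditions. We keep only these, so the configurations are bounded independently of the target.

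Choose $m\ge1$ with $\alpha^mK\subset B_r^k$. Approximate $x\mapsto f(\alpha^{-m}x)$ on this set by Proposition 2, and prepend $m$ layers of $h$. We obtain a circuit $\tilde f$, of some depth $\ell$, within $\varepsilon$ of $f$ in $C^1(K)$.

Remove unused gates and duplicate the others, so that each gate is an output or feeds exactly one argument of one later gate. Make each gate a node. Give it the *base point* $b=y'_j$ if it feeds argument $j$ of $g_{Y'}$, and $b=0$ if it is an output. If its own gate is $g_Y$, give it the anchor

$$a=\frac{b-\alpha T(Y)}\beta.$$

When this node reads the states $Y+U$, its next state is exactly $b+g_Y(U)$. A constant $c$ that feeds argument $j$ of $g_{Y'}$ becomes a source with anchor $y'_j+c$. First-layer nodes have $Y=0$ and read the inputs directly.

All these anchors lie in a ball that depends only on $T$ and $\alpha$. If the constant sources start at their anchors, induction over layers gives

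$$\text{outputs at time }t+\ell=\tilde f(\text{inputs at time }t),\qquad t\ge0.\tag{8}$$

In particular, the equilibrium map is $\tilde f$. ∎

### A.5 Proofs of the corollaries

**Corollary 1.** Delete the input sources and let their readers read the corresponding outputs. Equation (8) becomes $Z_{t+\ell}=\tilde f(Z_t)$.

Choose finitely many disjoint closed balls in $B_r^k$, and let $f$ equal the center of each ball on a neighborhood of that ball. A close $C^1$ approximation maps each ball into itself as a contraction, so it has an attracting fixed point in each. If $f$ instead sends each of two balls to the center of the other, then $\tilde f$ has an attracting two-cycle.

Each such orbit defines a periodic sequence $Z_t$, by holding each of its points for $\ell$ steps. Assigning to layer $j$ the states computed from $Z_{t-j}$ gives a periodic orbit of the whole graph.

It remains to check attraction. The linearization is block triangular, and source perturbations decay at rate $\alpha$. With the sources fixed, perturbations of $Z_t$ decay geometrically in each residue class modulo $\ell$. After $\ell$ steps, every other non-source state is a smooth function of one of the preceding $\ell$ values of $Z$. All linearized perturbations therefore decay. ∎

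**Corollary 2.** Build a clock from a source with anchor zero, followed by a chain of $m$ nodes with a common small anchor $e\ne0$. Each chain node reads only its predecessor. From $X_0=A$, node $i$ has state $e$ for $t<i$ and $(1-\alpha^i)e$ for $t\ge i$. The joint states $c_0,\dots,c_m$ are distinct, and $c_t=c_m$ for $t\ge m$.

Choose smooth functions $\chi_t$ equal to one near $c_t$ and zero near the other clock states. Apply Theorem 2(c) to $(x,c)\mapsto\sum_{t=0}^m\chi_t(c)f_t(x)$ on $K\times\{c_0,\dots,c_m\}$. Use the chain nodes as the extra inputs, and conclude by (8). ∎

### A.6 Proof of Theorem 3

Let $\mathcal O$ be the open set of configurations at which $\alpha\mu<1$ for every unit vector $u$. At $Y\in\mathcal O$, the matrix $I-\alpha M_1$ is invertible. The equation

$$z=\alpha\,[T(y_1+z,y_2+u_2,\dots,y_n+u_n)-T(Y)]\tag{9}$$

therefore defines a gate $z=g_Y(u_2,\dots,u_n)$ with blocks $G_j=\alpha(I-\alpha M_1)^{-1}M_j$. We restrict it to a ball on which the perturbed configuration remains in $\mathcal O$.

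For $w=(I-\alpha M_1)^\top u$,

$$\sum_{j\ge2}|G_j^\top w|=\alpha S,\qquad|w|^2=(1-\alpha\mu)^2+\alpha^2\tau^2.$$

As $u$ varies, $w$ takes every direction. Comparing with (4), the gain is below one if $\alpha\max_u\lambda(Y,u)<1$, and above one if $\alpha\max_u\lambda(Y,u)>1$.

**Part (a).** Brouwer's theorem gives an equilibrium in the invariant set $\|X\|\le\|A\|$. Since $\mu\le\Lambda_{\rm self}$, the map $y_1\mapsto y_1-\alpha T(Y)$ is uniformly strongly monotone, and hence a diffeomorphism. The equilibrium equation of each non-source node can thus be solved globally for its first argument. The resulting function of the other arguments has derivative norm below one everywhere.

Take two equilibria with the same non-source anchors, at distance $\Delta>0$. Integration along a segment shows that each non-source row differs by less than $\Delta$. The distance is therefore attained at a source, where the state equals the anchor. This proves nonexpansiveness and uniqueness.

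**Part (b).** Let $\Omega$ be the component of $\mathcal O$ that contains zero. It is invariant under common translations and orthogonal maps. Put

$$\mathcal Z=\{Y\in\Omega:\ y_1=\alpha T(Y)\}.$$

The map $Y\mapsto Y-(y_1-\alpha T(Y))/\beta$ retracts $\Omega$ onto $\mathcal Z$ and leaves the blocks unchanged. Thus $\mathcal Z$ is a connected manifold. Near each $Y\in\mathcal Z$, it is the translated graph of $g_Y$. We apply Proposition 2 to the gates $g_Y$ with $Y\in\mathcal Z$, for which $q=n-1\ge2$.

Isotropy gives (G1). The gate $g_0$ is $O(d)$-equivariant, and hence odd. Its blocks are the positive scalars $\alpha p_j(0)/(1-\alpha p_1(0))$, $j\ge2$, whose sum is below one. This gives (G2).

For (G3), we need a point of $\Omega$ with $\alpha\lambda>1$. If $\Omega$ is the whole space, the hypothesis supplies one. Otherwise, at a boundary point of $\Omega$, some $u$ has $\mu\ge1/\alpha$. There (4) gives $\lambda\ge2/\alpha-1>1/\alpha$, and the inequality $\lambda>1/\alpha$ persists at nearby points of $\Omega$.

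Suppose that (G4) or (G5) fails. The derivatives of $g_Y$ away from zero are derivatives at zero of gates based at nearby points of $\mathcal Z$. By Lemma 1, every gate is then affine or holomorphic, and $g_0$ is linear. Hence $\mathcal Z$ is a connected real-analytic manifold. The linear function $y_1-Dg_0(0)(y_2,\dots,y_n)$ vanishes on an open part of $\mathcal Z$, and so on all of it. Every gate then has the same gain as $g_0$, contradicting (G3). Proposition 2 therefore applies.

Unfold an approximating circuit into trees, one for each output, and give the roots base point zero. A node with gate $g_Y$ and base point $b$ receives the anchor $b-y_1$. It reads itself first, and its child in argument $j\ge2$ receives the base point $b+y_j-y_1$. Each leaf is a source whose anchor is its base point plus its input or constant. By (9) and translation invariance, the states "base point plus signal" form an equilibrium.

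The Jacobian of $F_A$ there is block triangular. Its diagonal blocks are $\alpha I$ at sources and $\alpha M_1$, evaluated in $\mathcal O$, elsewhere. All eigenvalues have real part below one, which gives linear stability of the flow. For Gaussian weights,

$$M_1=p_1I+s\sum_jp_j(y_j-T)(y_j-T)^\top$$

is symmetric and positive definite. The eigenvalues then lie in $(0,1)$, so the equilibrium also attracts under (3).

**Part (c).** Choose $z\ne0$ with $\kappa'(|z|^2)\ne0$. Put $y_2=y_1+z$ and $y_j=y_1$ for $j\ge3$. Then $M_3=p_3I$ and $M_2=p_2I+czz^\top$, where

$$c=2p_2(1-p_2)\,\frac{\kappa'(|z|^2)}{\kappa(|z|^2)}\ne0.$$

If $u$ is neither parallel nor orthogonal to $z$, the vectors $M_2^\top u$ and $M_3^\top u$ are not parallel. The triangle inequality behind (4) is then strict, and $\lambda(Y,u)>\mu+|1-\mu|\ge1$. ∎
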